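\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[title]{appendix}
\usepackage[letterpaper,margin=1.4in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem*{mainproblem}{Main Problem}
\newtheorem*{lyapunov}{Lyapunov's Theorem}

\newcommand{\vet}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vth}{\boldsymbol{\vartheta}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\Hmat}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Kst}{\mathbf{K}_{\rm st}}
\newcommand{\Gst}{\mathbf{\Gamma}_{\rm st}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{An Explicit Stability Certificate for Multivariate Rational Models of Parametric Transfer Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameterized reduced model must be stable for every admissible value of its parameters. For barycentric rational models whose denominator has a realization that is nonsingular on the stability region, Carlucci recently showed that stability is equivalent to the existence of a constant matrix satisfying two matrix inequalities. Necessity was established by conic duality. This paper gives a short and constructive proof of the same criterion. The certificate is written in closed form up to one small scalar. It satisfies one inequality by an algebraic identity, and the other by a Lyapunov equation and compactness. The argument applies to any compact parameter set and any continuous dependence of the realization's parameter block. For affine dependence on the unit hypercube, it also supplies an explicit solution of the Bernstein relaxation of sufficiently high degree.
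\end{abstract}

\section{Introduction}
Multivariate rational approximation turns samples of a parametric transfer function into a small model $H(s,\vth)$ that can replace the original system in simulations. Here $s$ is the Laplace variable and $\vth$ collects the design parameters. Two standard methods are the Parameterized Sanathanan--Koerner iteration \cite{triverio} and the pAAA algorithm \cite{paaa}. An accurate fit need not be stable, so stability has to be imposed by a constraint. One option is to require a positive real denominator \cite{bradde}, but this excludes some stable models.

Carlucci \cite[Proposition~2]{carlucci} found a constraint that is exact. The denominator has no zeros in the extended closed right half-plane, for any $\vth$, if and only if two matrix inequalities admit a parameter-independent solution $\mat{P}$, called a \emph{certificate}. This is the main theoretical result of \cite{carlucci}. Sufficiency is a short computation. Necessity is proved by separating two convex sets and extracting a zero of the denominator from the separating functional.

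This paper proves necessity by writing down a certificate. Apart from elementary linear algebra and compactness, the only tool is Lyapunov's theorem for a single Hurwitz matrix.

\subsection{Notation and Definitions}
The closed right half-plane is $\bar{\CC}_+$, and a square matrix is \emph{Hurwitz} if it has no eigenvalue there. We write $\Hmat^n$ for the Hermitian matrices of size $n$, with the usual orders $\succeq$ and $\succ$. The conjugate transpose of $\mat{A}$ is $\mat{A}^*$, the identity is $\eye$, and $(\vet{x};\vet{y})$ stacks two column vectors. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices.

\subsection{Model Parameterization}\label{sec:model}
The models of \cite{carlucci} are quotients $H=\alpha/\beta$ with denominator
\begin{equation}\label{eq:bary}
\beta(s,\vth)=\vet{\eta}[\mat{\Theta}(\vth)-\mat{\Pi}]^{-1}\mat{B}_\theta
\Big(\vet{\beta}_0+\sum_{n=1}^{\nu}\frac{\vet{\beta}_n}{s-\sigma_n}\Big)
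\end{equation}
and a numerator of the same form. The $\sigma_n$ are fixed poles with negative real part, and the vectors $\vet{\beta}_n$ are fitted to the data. The row vector in front of the parentheses contains the basis functions of $\vth$. In \cite{carlucci}, the parameters range over $[0,1]^k$ and the $K\times K$ matrix $\mat{\Theta}(\vth)$ is affine. Except in Sec.~\ref{sec:bernstein}, we only assume that $\vth$ ranges over a nonempty compact set $\Omega\subset\mathbb{R}^k$ on which $\mat{\Theta}$ is continuous.

\section{Problem Statement}
Put $\beta(\infty,\vth)=\lim_{s\to\infty}\beta(s,\vth)$ and
\[
\Lambda=\bar{\CC}_+\times\Omega,\qquad
\bar{\Lambda}=(\bar{\CC}_+\cup\{\infty\})\times\Omega .
\]
As in \cite{carlucci}, the model is called \emph{stable} if $\beta$ has no zero in $\bar{\Lambda}$.

\begin{mainproblem}
Given a stable model, construct a certificate for the criterion of \cite{carlucci} directly from a realization of its denominator.
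\end{mainproblem}

\subsection{Outline and Contributions}
\begin{itemize}
\item[a)] Section~\ref{sec:prelim} fixes the realization and reviews the existing proof and related techniques.
\item[b)] Section~\ref{sec:stability} constructs the certificate and states the criterion as Proposition~\ref{prop:main}. The proof is in Appendix~\ref{app:main}.
\item[c)] Section~\ref{sec:bernstein} applies the certificate to the Bernstein relaxation. The proof of the criterion does not depend on this part.
\end{itemize}
The criterion and the exactness of its relaxation are due to Carlucci. The contributions here are the explicit certificate and the shorter proofs that follow from it.

\section{Preliminaries and Background}\label{sec:prelim}
\subsection{Realization of the Denominator}
Let $N=\nu+K$. Following \cite{carlucci}, we consider functions
\begin{equation}\label{eq:beta}
\beta(s,\vth)=\vet{c}[\mat{\Delta}(s,\vth)-\mat{A}]^{-1}\vet{b},
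\end{equation}
where, with blocks of sizes $\nu$ and $K$,
\begin{equation}\label{eq:realization}
\mat{\Delta}(s,\vth)=\begin{pmatrix}s\eye&\mat{0}\\ \mat{0}&\mat{\Theta}(\vth)\end{pmatrix},\quad
\mat{A}=\begin{pmatrix}\mat{\Sigma}&\mat{0}\\ \mat{A}_{21}&\mat{\Pi}\end{pmatrix},\quad
\vet{b}=\begin{pmatrix}\vet{b}_\sigma\\ \vet{b}_\theta\end{pmatrix},\quad
\vet{c}=\begin{pmatrix}\vet{0}&\vet{\eta}\end{pmatrix}.
\end{equation}
The constant blocks may be arbitrary complex matrices. Formula \eqref{eq:bary} corresponds to $\mat{\Sigma}=\mathrm{diag}\{\sigma_n\}$, $\vet{b}_\sigma=(1;\dots;1)$, $\mat{A}_{21}=\mat{B}_\theta(\vet{\beta}_1\;\cdots\;\vet{\beta}_\nu)$ and $\vet{b}_\theta=\mat{B}_\theta\vet{\beta}_0$.

As in \cite{carlucci}, we assume that $\mat{\Delta}(s,\vth)-\mat{A}$ is nonsingular on $\Lambda$. This matrix is block triangular, so the assumption says that $\mat{\Sigma}$ is Hurwitz and $\mat{\Theta}(\vth)-\mat{\Pi}$ is nonsingular on $\Omega$. Block substitution gives
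\begin{equation}\label{eq:frozen}
\beta(s,\vth)=d(\vth)+\vet{h}(\vth)(s\eye-\mat{\Sigma})^{-1}\vet{b}_\sigma
\end{equation}
with the continuous coefficients
\begin{equation}\label{eq:hd}
\vet{h}(\vth)=\vet{\eta}[\mat{\Theta}(\vth)-\mat{\Pi}]^{-1}\mat{A}_{21},\qquad
d(\vth)=\vet{\eta}[\mat{\Theta}(\vth)-\mat{\Pi}]^{-1}\vet{b}_\theta .
\end{equation}
In particular, $d(\vth)=\beta(\infty,\vth)$.

\subsection{Review of Existing Arguments}
The only earlier proof of the criterion that we know is in \cite[Appendix~A]{carlucci}. It assumes that there is no certificate and applies the separating hyperplane theorem. Four lemmas are then used to analyze the resulting dual matrix. Two of them compute dual cones, which involves the bipolar theorem and a closedness result for conic hulls. The other two select a rank-one component and match matrix square roots, using results from the literature on the Kalman--Yakubovich--Popov lemma such as \cite{rantzer}. A final case distinction produces a zero of $\beta$, either finite or infinite. The argument does not exhibit a certificate, and none of these steps is used below.

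Our construction combines two established ideas from robust control. The first is quadratic separation \cite{iwasaki-hara,iwasaki-shibata,peaucelle}, closely related to the full-block S-procedure \cite{scherer2001}. From it we borrow the device of isolating a subspace by a Gram matrix minus a small multiple of the identity. The second is Finsler's observation \cite{finsler} that a quadratic form which is positive definite on the kernel of a matrix becomes positive definite after a large penalty is added. It is applied to Lyapunov inequalities in \cite{oliveira}. The closest result to our use of it is \cite[Theorem~3]{ishihara}, where the penalty weight is shown to be uniform for continuous data on a compact parameter set. We do not invoke these results, since the one instance needed is proved in a few lines. The sufficiency argument is the standard one of \cite{scherer2005,carlucci}.

The following classical fact is the only one quoted; see \cite[Sec.~2.2]{horn}.
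\begin{lyapunov}
If $\mat{Z}$ is Hurwitz, the linear equation $\mat{Z}^*\mat{Y}+\mat{Y}\mat{Z}=-\eye$ has exactly one solution, namely $\mat{Y}=\int_0^\infty e^{\tau\mat{Z}^*}e^{\tau\mat{Z}}\,\mathrm{d}\tau\succ0$.
\end{lyapunov}
By Cramer's rule, this solution depends continuously on the Hurwitz matrix $\mat{Z}$.

\section{Exact Stability Condition}\label{sec:stability}
The criterion involves the constant matrices
\[
\Gst=\begin{pmatrix}\vet{c}^*\vet{c}&\vet{0}\\ \vet{0}&0\end{pmatrix},\qquad
\Kst=\begin{pmatrix}\mat{A}&\vet{b}\\ \eye&\vet{0}\end{pmatrix}
\]
and, for $\vth\in\Omega$ and $\mat{X}\in\Hmat^\nu$, the matrices
\[
\mat{M}(\vth)=\begin{pmatrix}
\eye_\nu&\mat{0}&\mat{0}\\
\mat{0}&\mat{0}&\mat{\Theta}(\vth)\\
\mat{0}&\eye_\nu&\mat{0}\\
\mat{0}&\mat{0}&\eye_K
\end{pmatrix},\qquad
\mat{J}(\mat{X})=\begin{pmatrix}
\mat{0}&\mat{X}&\mat{0}\\
\mat{X}&\mat{0}&\mat{0}\\
\mat{0}&\mat{0}&\mat{0}
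\end{pmatrix}.
\]
On a vector $\vet{\xi}=(\vet{f};\vet{g};\vet{v})$ with $\vet{f},\vet{g}\in\CC^\nu$ and $\vet{v}\in\CC^K$, these act as
\begin{equation}\label{eq:action}
\mat{M}(\vth)\vet{\xi}=(\vet{f};\mat{\Theta}(\vth)\vet{v};\vet{g};\vet{v}),\qquad
\vet{\xi}^*\mat{J}(\mat{X})\vet{\xi}=\vet{f}^*\mat{X}\vet{g}+\vet{g}^*\mat{X}\vet{f}.
\end{equation}
The cone introduced in \cite{carlucci} is
\[
\mathcal{Q}=\{\mat{Q}\in\Hmat^{2\nu+K}:\ \mat{Q}\succeq\mat{J}(\mat{X})\text{ for some }\mat{X}\succeq0\}.
\]

The certificate is built from the equations $\vet{y}=\mat{A}\vet{x}+\vet{b}u$ and $\vet{c}\vet{x}=0$, which describe the realization with zero output. When $\vet{b}\neq\vet{0}$, the projector $\mat{E}=\eye-\vet{b}\vet{b}^*/\norm{\vet{b}}^2$ has kernel $\CC\vet{b}$ and so eliminates the input $u$. Define
\begin{equation}\label{eq:certificate}
\mat{L}=\begin{pmatrix}\mat{E}&-\mat{E}\mat{A}\\ \vet{0}&\vet{c}\end{pmatrix},\qquad
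\mat{P}_t=\mat{L}^*\mat{L}-t^2\eye\qquad(t>0).
\end{equation}
Then, for $\vet{x},\vet{y}\in\CC^N$,
\begin{equation}\label{eq:kernel}
\mat{L}(\vet{y};\vet{x})=\vet{0}
\iff
\vet{c}\vet{x}=0\ \text{ and }\ \vet{y}=\mat{A}\vet{x}+\vet{b}u\ \text{ for some }u\in\CC .
\end{equation}
This one-parameter family contains a certificate for every stable model.

\begin{proposition}\label{prop:main}
Let $\Omega\subset\mathbb{R}^k$ be nonempty and compact, let $\mat{\Theta}$ be continuous on $\Omega$, and let $\beta$ be given by \eqref{eq:beta}--\eqref{eq:realization} with $\mat{\Delta}(s,\vth)-\mat{A}$ nonsingular on $\Lambda$. Then $\beta$ has no zero in $\bar{\Lambda}$ if and only if some $\mat{P}\in\Hmat^{2N}$ satisfies
\begin{align}
&\mat{M}(\vth)^*\mat{P}\mat{M}(\vth)\in\mathcal{Q}\qquad\forall\,\vth\in\Omega,\label{eq:robust}\\
&\Gst-\Kst^*\mat{P}\Kst\succ0.\label{eq:constant}
\end{align}
In that case $\vet{b}\neq\vet{0}$, and one may take $\mat{P}=\mat{P}_t$ for every sufficiently small $t>0$. Moreover, there is a continuous function $\mat{Y}(\vth)\succ0$ such that, for all these $t$,
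\begin{equation}\label{eq:strict}
\mat{M}(\vth)^*\mat{P}_t\mat{M}(\vth)\succ\mat{J}(t\mat{Y}(\vth))\qquad\forall\,\vth\in\Omega .
\end{equation}
\end{proposition}
\begin{proof}
The complete argument is given in Appendix~\ref{app:main}.
\end{proof}
For $\Omega=[0,1]^k$ and affine $\mat{\Theta}$, the equivalence is \cite[Proposition~2]{carlucci}.

\section{Bernstein Relaxation}\label{sec:bernstein}
This section treats the finite version of \eqref{eq:robust} used for computation in \cite{carlucci}. Let $\Omega=[0,1]^k$ and let $\mat{\Theta}$ be affine, so that $\mat{M}(\vth)=\mat{M}(\vet{0})+\sum_{j=1}^k\vartheta_j\mat{M}_j$. For an integer $\delta\geq2$, the Bernstein coefficients $\mat{W}_{\vet{n}}^{(\delta)}(\mat{P})$ are defined by
\begin{equation}\label{eq:bernstein}
\mat{M}(\vth)^*\mat{P}\mat{M}(\vth)
=\sum_{\vet{n}\in\{0,\dots,\delta\}^k}\mat{W}_{\vet{n}}^{(\delta)}(\mat{P})
\prod_{j=1}^k\binom{\delta}{n_j}\vartheta_j^{n_j}(1-\vartheta_j)^{\delta-n_j}.
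\end{equation}
The relaxation asks for matrices $\mat{X}_{\vet{n}}$ with
\begin{equation}\label{eq:finite}
\mat{W}_{\vet{n}}^{(\delta)}(\mat{P})\succeq\mat{J}(\mat{X}_{\vet{n}}),\qquad
\mat{X}_{\vet{n}}\succeq0\qquad\forall\,\vet{n}\in\{0,\dots,\delta\}^k .
\end{equation}
These inequalities imply \eqref{eq:robust}, because the weights in \eqref{eq:bernstein} are nonnegative and $\mat{J}$ is linear. It is shown in \cite[Sec.~5]{carlucci} that no stable model is lost when $\delta$ is allowed to grow. In the present construction, the $\mat{X}_{\vet{n}}$ can simply be samples of $t\mat{Y}$.

\begin{proposition}\label{prop:bernstein}
In the setting of Proposition~\ref{prop:main}, let $\Omega=[0,1]^k$, let $\mat{\Theta}$ be affine, and assume that $\beta$ has no zero in $\bar{\Lambda}$. Fix $t$ and $\mat{Y}$ as in \eqref{eq:strict}, and let $\kappa>0$ be the minimum over $\Omega$ of the least eigenvalue of the left side of \eqref{eq:strict} minus the right side. Then $\mat{P}=\mat{P}_t$ and $\mat{X}_{\vet{n}}=t\mat{Y}(\vet{n}/\delta)$ satisfy \eqref{eq:constant} and \eqref{eq:finite} for every integer $\delta\geq2$ with
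\[
\delta\geq1+\frac{1}{4\kappa}\sum_{j=1}^k\norm{\mat{M}_j^*\mat{P}_t\mat{M}_j}.
\]
\end{proposition}
\begin{proof}
The computation is given in Appendix~\ref{app:bernstein}.
\end{proof}

\section{Conclusions and Outlook}
Carlucci's exact stability criterion follows from one explicit matrix, one Lyapunov equation and one compactness argument. The certificate is the Gram matrix of the zero-output equations with a small negative shift. The matrix $\mat{X}$ in the definition of $\mathcal{Q}$ can be taken to be a Lyapunov matrix for the zeros of the denominator.

The admissible range of $t$ and the degree $\delta$ depend on the model. Also, $\mat{P}_t$ is nonlinear in the fitted coefficients, so the fitting problem remains nonconvex. Whether $\mat{P}_t$ is a good starting point for the iterative method of \cite{carlucci} is a numerical question that we have not examined.

\begin{appendices}
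\section{Proof of Proposition \ref{prop:main}}\label{app:main}
The argument $\vth$ is omitted where no confusion can arise.

\begin{proof}[Sufficiency]
Let $\mat{P}$ satisfy \eqref{eq:robust}--\eqref{eq:constant}, and let $\lambda>0$ be the least eigenvalue of the matrix in \eqref{eq:constant}. Fix $(s,\vth)\in\Lambda$ and choose $\mat{X}\succeq0$ with $\mat{M}^*\mat{P}\mat{M}\succeq\mat{J}(\mat{X})$. Put
\[
\vet{x}=(\vet{g};\vet{v})=(\mat{\Delta}-\mat{A})^{-1}\vet{b},\qquad
\vet{\xi}=(s\vet{g};\vet{g};\vet{v}).
\]
Then $\vet{c}\vet{x}=\beta(s,\vth)$ and $\Kst(\vet{x};1)=(\mat{\Delta}\vet{x};\vet{x})=\mat{M}\vet{\xi}$. Evaluating \eqref{eq:constant} at $(\vet{x};1)$, whose norm is at least one, gives
\[
|\beta(s,\vth)|^2\geq\lambda+\vet{\xi}^*\mat{M}^*\mat{P}\mat{M}\vet{\xi}
\geq\lambda+2(\operatorname{Re}s)\,\vet{g}^*\mat{X}\vet{g}\geq\lambda .
\]
Letting $s\to\infty$ extends this bound to $\bar{\Lambda}$.
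\end{proof}

\begin{proof}[Necessity]
Assume that $\beta$ has no zero in $\bar{\Lambda}$. Then $\vet{b}\neq\vet{0}$, and $d(\vth)=\beta(\infty,\vth)\neq0$ on $\Omega$.

\smallskip\noindent
\emph{Step 1: the constant inequality.}
Since $\mat{E}\vet{b}=\vet{0}$, we have $\mat{L}\Kst=\left(\begin{smallmatrix}\mat{0}&\vet{0}\\ \vet{c}&0\end{smallmatrix}\right)$ and hence $\Kst^*\mat{L}^*\mat{L}\Kst=\Gst$. Since $\vet{b}\neq\vet{0}$, the matrix $\Kst$ has full column rank. Thus, for every $t>0$,
\[
\Gst-\Kst^*\mat{P}_t\Kst=t^2\Kst^*\Kst\succ0 .
\]

\smallskip\noindent
\emph{Step 2: the Lyapunov equation.}
Put $\mat{Z}(\vth)=\mat{\Sigma}-\vet{b}_\sigma\vet{h}(\vth)/d(\vth)$. For $s\in\bar{\CC}_+$, the determinant formula for a rank-one update and \eqref{eq:frozen} give
\[
\det(s\eye-\mat{Z})=\det(s\eye-\mat{\Sigma})\,\beta(s,\vth)/d\neq0 .
\]
So $\mat{Z}(\vth)$ is Hurwitz, and $\mat{Z}^*\mat{Y}+\mat{Y}\mat{Z}=-\eye$ has a continuous solution $\mat{Y}(\vth)\succ0$. We claim that
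\begin{equation}\label{eq:claim}
\mat{L}\mat{M}\vet{\xi}=\vet{0},\quad\vet{\xi}\neq\vet{0}
\quad\Longrightarrow\quad
\vet{\xi}^*\mat{J}(\mat{Y})\vet{\xi}<0 .
\end{equation}
Indeed, write $\vet{\xi}=(\vet{f};\vet{g};\vet{v})$. By \eqref{eq:action} and \eqref{eq:kernel}, there is $u\in\CC$ with
\[
\vet{f}=\mat{\Sigma}\vet{g}+\vet{b}_\sigma u,\qquad
\vet{v}=(\mat{\Theta}-\mat{\Pi})^{-1}(\mat{A}_{21}\vet{g}+\vet{b}_\theta u),\qquad
\vet{\eta}\vet{v}=0 .
\]
By \eqref{eq:hd}, the last two equations give $\vet{h}\vet{g}+du=0$. Hence $u=-\vet{h}\vet{g}/d$ and $\vet{f}=\mat{Z}\vet{g}$. If $\vet{g}$ were zero, then $u$, $\vet{f}$ and $\vet{v}$ would all vanish, contrary to $\vet{\xi}\neq\vet{0}$. Therefore
\[
\vet{\xi}^*\mat{J}(\mat{Y})\vet{\xi}=\vet{g}^*(\mat{Z}^*\mat{Y}+\mat{Y}\mat{Z})\vet{g}=-\norm{\vet{g}}^2<0 .
\]

\smallskip\noindent
\emph{Step 3: the choice of $t$.}
On the compact set $\mathcal{S}=\Omega\times\{\vet{\xi}:\norm{\vet{\xi}}=1\}$, consider the continuous functions
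\begin{align*}
F_t(\vth,\vet{\xi})&=t^{-1}\vet{\xi}^*\big[\mat{M}^*\mat{P}_t\mat{M}-\mat{J}(t\mat{Y})\big]\vet{\xi}\\
&=t^{-1}\norm{\mat{L}\mat{M}\vet{\xi}}^2-\vet{\xi}^*\mat{J}(\mat{Y})\vet{\xi}-t\norm{\mat{M}\vet{\xi}}^2 .
\end{align*}
At each point of $\mathcal{S}$, the value $F_t$ increases as $t$ decreases to zero. Its limit is $+\infty$ if $\mat{L}\mat{M}\vet{\xi}\neq\vet{0}$, and is positive by \eqref{eq:claim} otherwise. The sets $\{F_t>0\}$ therefore form a nested open cover of $\mathcal{S}$. By compactness one of them equals $\mathcal{S}$, and so do all those with smaller $t$. This is \eqref{eq:strict}, which implies \eqref{eq:robust} for $\mat{P}=\mat{P}_t$ because $t\mat{Y}(\vth)\succ0$.
\end{proof}

\section{Proof of Proposition \ref{prop:bernstein}}\label{app:bernstein}
We use the classical comparison between Bernstein coefficients and values on a uniform grid \cite{rivlin}, which for a quadratic is an explicit identity.

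\begin{proof}
Inequality \eqref{eq:constant} was shown in Step~1 above. By the first two moments of the binomial distribution, the $n$-th Bernstein coefficients of degree $\delta$ of $1$, $x$ and $x^2$ are, with $a=n/\delta$,
\[
1,\qquad a,\qquad \frac{n(n-1)}{\delta(\delta-1)}=a^2-\frac{a(1-a)}{\delta-1}.
\]
The polynomial $\mat{M}(\vth)^*\mat{P}_t\mat{M}(\vth)$ has total degree at most two, and the coefficient of $\vartheta_j^2$ is $\mat{M}_j^*\mat{P}_t\mat{M}_j$. Its remaining monomials are affine in each variable. With $\vet{a}=\vet{n}/\delta$, it follows that
\[
\mat{W}_{\vet{n}}^{(\delta)}(\mat{P}_t)=\mat{M}(\vet{a})^*\mat{P}_t\mat{M}(\vet{a})
-\sum_{j=1}^k\frac{a_j(1-a_j)}{\delta-1}\,\mat{M}_j^*\mat{P}_t\mat{M}_j .
\]
The first term is $\succeq\mat{J}(t\mat{Y}(\vet{a}))+\kappa\eye$. The sum has norm at most $\kappa$, by $0\leq a_j(1-a_j)\leq1/4$ and the choice of $\delta$. This gives \eqref{eq:finite}.
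\end{proof}
\end{appendices}

\end{document}
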